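\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[numbers,sectionbib]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\rgrad}{grad}
\DeclareMathOperator{\proj}{Proj}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title{A Short Convergence Proof for Block-Coordinate Minimization on Products of Stiefel Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Low-rank factorization turns a semidefinite program (SDP) with identity diagonal blocks into an optimization problem over $n$ orthonormal $d$-frames. Randomized block-coordinate minimization (BCM) optimizes one frame at a time, and Tian, Khosoussi and How gave an explicit global convergence rate for it. Their argument rests on von Neumann's trace inequality, Weyl's inequalities, compound matrices and the min-max principle. This note replaces all of these by the expansion of one square and one orthogonal projection. The new proof takes a few lines. It yields their theorem for every $d\ge 2$, with the factor $2d$ improved to $4$ and nuclear norms improved to spectral norms. For $d=1$ it also yields the factor $4$, whereas the theorem as printed claims $2$. We show that this case of the printed statement is false and that $4$ is best possible.
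\end{abstract}

\subsection*{Notations and Preliminaries}
We write $[n]=\{1,\dots,n\}$ and $\langle A,B\rangle=\tr(A^\top B)$. The Frobenius, spectral and nuclear norms are $\norm{\cdot}_F$, $\norm{\cdot}_2$ and $\norm{\cdot}_*$. The $d\times d$ blocks of a matrix $Q$ are denoted by $Q_{[i,j]}$. For $d\le r$, the Stiefel manifold $\St(d,r)$ consists of the $W\in\mathbb{R}^{r\times d}$ with $W^\top W=I_d$. Left multiplication by such a $W$ preserves all three norms.

The tangent space at $W$ is the set of $H$ for which $W^\top H$ is skew-symmetric \cite{AMS}, and $\proj_W$ is the orthogonal projection onto it. If $P$ is symmetric and $H$ is tangent, then $\langle WP,H\rangle=\langle P,W^\top H\rangle=0$. Hence
\begin{equation}
\proj_W(WP)=0\quad\text{for every symmetric }P.
\label{eq:normal}
\end{equation}
Points of $\St(d,r)^n$ are written $Y=[Y_1\ \cdots\ Y_n]$. The $i$th block of the Riemannian gradient $\rgrad F(Y)$ is $\rgrad_iF(Y)=\proj_{Y_i}(\nabla_{Y_i}F(Y))$.

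\section{Problem Formulation}
Relaxations of Max-Cut ($d=1$) and of rotation synchronization ($d=2,3$), among many others \cite{Boumal}, take the following form.

\begin{problem}[SDP]
Given $Q\in\mathbb{R}^{dn\times dn}$, minimize $\tr(QX)$ over all $X\succeq0$ with $X_{[i,i]}=I_d$ for $i\in[n]$.
\end{problem}

The method of Burer and Monteiro \cite{BM} substitutes $X=Y^\top Y$, where $Y$ has $r$ rows.

\begin{problem}[rank-restricted SDP]
Minimize $F(Y)\triangleq\tr(QY^\top Y)$ over $Y\in\St(d,r)^n$. The minimum is denoted by $F^\star$.
\label{prob:bm}
\end{problem}

\begin{remark}
As in \cite{TKH}, we take $Q$ to be symmetric with zero diagonal blocks. This normalization changes $F$ on $\St(d,r)^n$ only by an additive constant.
\end{remark}

For $d=1$, BCM was analyzed by Wang, Chang and Kolter \cite{WCK} and by Erdogdu et al.\ \cite{EOPV}, who obtained a global sublinear rate. Tian, Khosoussi and How \cite{TKH} extended the rate to general $d$. They compute the cost decrease and the gradient norm separately, and then connect the two through three lemmas on eigenvalues and singular values. Later frameworks cover general smooth costs, with randomized trust-region updates \cite{TKRH} or with cyclic sweeps \cite{PV}. These work with retractions and Lipschitz-type estimates, in the manner of Boumal, Absil and Cartis \cite{BAC}.

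The closest precedents for our argument concern the polar decomposition. The identity in Lemma~\ref{lem:descent} appears in Hu and Ye \cite[Lemma~A.2]{HY}, and we reprove it in two lines. Hu and Ye use it to bound the gain of a step from below by the squared step length times a smallest singular value. Li and Zhang \cite[Section~3]{LZ} compare both the gain and the Riemannian gradient with the step length. That route requires the singular value to stay away from zero, or else a modified update; see also \cite[Assumption~3.2]{WCK}. Our observation is that the step length can be bypassed. Up to a factor $2$, the gradient is a projection of the step multiplied by the very matrix that weights the step in the identity. The two quantities can therefore be compared directly, with no rank assumption, retraction or step size. The final telescoping sum is the standard one, used also in \cite{EOPV,TKH}.

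\section{Algorithm}
We recall the algorithm of \cite{TKH}. In the sum $F(Y)=\sum_{i\ne j}\langle Y_i,Y_jQ_{[j,i]}\rangle$, the terms $(i,j)$ and $(j,i)$ are equal because $Q$ is symmetric. Thus, for each $i$,
\begin{equation}
F(Y)=2\langle G_i,Y_i\rangle+(\text{terms without }Y_i),\qquad
G_i\triangleq\sum_{j\ne i}Y_jQ_{[j,i]}.
\label{eq:linear}
\end{equation}
To update block $i$, BCM takes any singular value decomposition $-G_i=U\Sigma V^\top$ and replaces $Y_i$ by $Z_i\triangleq UI_{r\times d}V^\top$. With $P_i\triangleq VI_{r\times d}^\top\Sigma V^\top$, this is a polar decomposition:
\begin{equation}
-G_i=Z_iP_i,\qquad Z_i\in\St(d,r),\qquad P_i=P_i^\top\succeq0.
\label{eq:polar}
\end{equation}
We use nothing about the update except \eqref{eq:polar}, and $P_i$ may be singular. The block is drawn according to one of two rules:
\begin{itemize}
\item[$\bullet$] Uniform sampling: $p_i=1/n$.
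\item[$\bullet$] Importance sampling: $p_i=\norm{G_i}_*/\sum_j\norm{G_j}_*$ (any distribution if all $G_j$ vanish).
\end{itemize}

\begin{algorithm}[h]
\caption{BCM for Problem~\ref{prob:bm}}
\begin{algorithmic}[1]
\State Choose $Y^0\in\St(d,r)^n$.
\For{$k=0,1,\dots$}
\State Draw $i$ from the distribution $(p_1,\dots,p_n)$ evaluated at $Y^k$.
\State Form $Y^{k+1}$ from $Y^k$ by replacing block $i$ with $Z_i$, also evaluated at $Y^k$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Global Convergence Analysis}
Let $C_1(Q)\triangleq\max_i\sum_{j\ne i}\norm{Q_{[j,i]}}_*$ and $\epsilon>0$. Theorem~1 of \cite{TKH} asserts that, under uniform sampling and for integers $K\ge1$,
\begin{equation}
K\ge\frac{2dnC_1(Q)(F(Y^0)-F^\star)}{\epsilon}
\ \Longrightarrow\
\min_{0\le k<K}\E\norm{\rgrad F(Y^k)}_F^2\le\epsilon.
\label{eq:claim}
\end{equation}
(The range of $k$ is written $[K-1]$ there, and the proof sums over $0\le k<K$.) We derive this from two lemmas. All proofs are in Appendix~A.

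Fix $Y\in\St(d,r)^n$. Let $D_i\triangleq Y_i-Z_i$, and let $\Delta_i$ be the amount by which $F$ decreases when $Y_i$ is replaced by $Z_i$. First, this decrease is a weighted square of the step.

\begin{lemma}
$\Delta_i=\tr(D_iP_iD_i^\top)\ge0$.
\label{lem:descent}
\end{lemma}

Second, the gradient is a projection of the weighted step.

\begin{lemma}
$\rgrad_iF(Y)=2\proj_{Y_i}(D_iP_i)$. Consequently,
\begin{equation}
\norm{\rgrad_iF(Y)}_F^2\le4\norm{G_i}_2\,\Delta_i.
\label{eq:key}
\end{equation}
\label{lem:grad}
\end{lemma}

Summing \eqref{eq:key} over blocks and iterations gives the rates.

\begin{theorem}
Let $L(Q)\triangleq\max_i\sum_{j\ne i}\norm{Q_{[j,i]}}_2$. For all $1\le d\le r$ and $K\ge1$, BCM with uniform sampling satisfies
\begin{equation}
\sum_{k=0}^{K-1}\E\norm{\rgrad F(Y^k)}_F^2\le4nL(Q)\,(F(Y^0)-F^\star).
\label{eq:main}
\end{equation}
In particular, \eqref{eq:claim} holds for every $d\ge2$. For $d=1$ it holds with $4$ in place of $2d$.
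\label{thm:main}
\end{theorem}

\begin{corollary}
Let $C_2(Q)\triangleq\sum_{i\ne j}\norm{Q_{[i,j]}}_*$. Under importance sampling, \eqref{eq:main} holds with $C_2(Q)$ in place of $nL(Q)$.
\label{cor:imp}
\end{corollary}

For $d\ge2$ this implies Corollary~1 of \cite{TKH}, which is \eqref{eq:claim} for importance sampling with $C_2(Q)$ in place of $nC_1(Q)$.

\begin{remark}
For $d=1$, statement \eqref{eq:claim} is false. Take $n=r=2$ and $Q_{[1,2]}=Q_{[2,1]}=-1$, and let $Y_1^0,Y_2^0$ be unit vectors at angle $\pi/3$. Then $C_1(Q)=1$ and $F(Y^0)-F^\star=1$, so $\epsilon=4$ permits $K=1$. However, $\norm{\rgrad F(Y^0)}_F^2=8\sin^2(\pi/3)=6$.

The discrepancy comes from the first inequality in the proof of \cite[Theorem~1]{TKH}. It requires $\norm{G_i}_*\langle G_i,Y_i\rangle\ge-\langle G_i,Y_i\rangle^2$, which fails when $-\norm{G_i}_*<\langle G_i,Y_i\rangle<0$. Repairing that step costs a factor $2$, which slack elsewhere in that proof can absorb when $d\ge2$. The constant $2$ also appears in \cite{EOPV}, but Algorithm~2 there evaluates the squared gradient norm as half of the value used here and in \cite{TKH}. In that normalization the constant of \cite{EOPV} agrees with Theorem~\ref{thm:main}.
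\end{remark}

This failure is not an effect of small $K$ or of the indexing of the iterates. The next result plays no part in the proof of Theorem~\ref{thm:main}. Its only purpose is to show that, for $d=1$, the theorem gives the strongest true statement of the form \eqref{eq:claim}.

\begin{proposition}
Let $d=1$, $r=2$ and $c<4$. There is an $n$ such that, for every sufficiently large $K$, some $Q$ and $Y^0$ satisfy
\[
\min_{0\le k\le K}\E\norm{\rgrad F(Y^k)}_F^2>\frac{c\,nC_1(Q)(F(Y^0)-F^\star)}{K}
\]
under uniform sampling.
\label{prop:sharp}
\end{proposition}

\section*{Appendix A\quad Proofs}

\begin{proof}[Lemma~\ref{lem:descent}]
Expand the square, using $Y_i^\top Y_i=Z_i^\top Z_i=I_d$ and the symmetry of $P_i$, and then apply \eqref{eq:polar} and \eqref{eq:linear}:
\begin{align*}
\tr(D_iP_iD_i^\top)&=2\tr P_i-2\langle Z_iP_i,Y_i\rangle\\
&=2\langle Z_iP_i,Z_i-Y_i\rangle=2\langle G_i,Y_i-Z_i\rangle=\Delta_i.
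\end{align*}
The left side is nonnegative because $P_i\succeq0$. \qed
\end{proof}

\begin{proof}[Lemma~\ref{lem:grad}]
By \eqref{eq:linear} and \eqref{eq:polar}, $\nabla_{Y_i}F=2G_i=2D_iP_i-2Y_iP_i$. By \eqref{eq:normal}, the projection annihilates the last term, which gives the formula. A projection does not increase the norm, and $P_i^2\preceq\norm{P_i}_2P_i=\norm{G_i}_2P_i$. Hence
\[
\norm{\rgrad_iF(Y)}_F^2\le4\tr(D_iP_i^2D_i^\top)\le4\norm{G_i}_2\tr(D_iP_iD_i^\top),
\]
and Lemma~\ref{lem:descent} gives \eqref{eq:key}. \qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:main}]
Put $M=nL(Q)$. By the triangle inequality, $\norm{G_i}_2\le L(Q)=Mp_i$. Summing \eqref{eq:key} over $i$ at $Y=Y^k$ therefore gives
\[
\norm{\rgrad F(Y^k)}_F^2\le4M\sum_{i=1}^np_i\Delta_i=4M\,\E\big[F(Y^k)-F(Y^{k+1})\,\big|\,Y^k\big].
\]
Take expectations, sum over $k<K$, and use $F(Y^K)\ge F^\star$ to obtain \eqref{eq:main}. The remaining claims follow because the smallest term of a sum is at most the average, $L(Q)\le C_1(Q)$, and $4\le2d$ for $d\ge2$. \qed
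\end{proof}

\begin{proof}[Corollary~\ref{cor:imp}]
Here $\norm{G_i}_2\le\norm{G_i}_*=p_i\sum_j\norm{G_j}_*\le C_2(Q)\,p_i$, so the preceding proof applies with $M=C_2(Q)$. \qed
\end{proof}

This completes the convergence analysis. The rest of the paper concerns only the optimality of the constant for $d=1$.

\begin{proof}[Proposition~\ref{prop:sharp}]
We run many slowly converging components side by side, staggered so that the total gradient norm stays nearly constant. For $R>0$ and an integer $m\ge1$, put $T=R^2$ and $s_j=-R+j(T+2R)/m$ for $j\in[m]$. Define
\[
\gamma\triangleq\min_{0\le t\le T}\frac{2T}{m}\sum_{j=1}^m\sech^2(t-s_j).
\]
As $m\to\infty$, these Riemann sums converge uniformly on $[0,T]$ to
\[
\frac{2T}{T+2R}\big(\tanh(t+R)+\tanh(T+R-t)\big)\ge\frac{4R\tanh R}{R+2}.
\]
The right side tends to $4$ as $R\to\infty$, so we may fix $R$ and $m$ with $\gamma>c$.

Let $n=4m$ and $\delta=nT/K$. The functions $\psi_j(t)=\arccos\tanh(t-s_j)$ satisfy $\dot\psi_j=-\sin\psi_j=-\sech(t-s_j)$. Let $Q$ consist of $m$ disjoint copies of the path in Lemma~\ref{lem:path} below, and initialize the $j$th copy as described there with $\psi=\psi_j$. Then $C_1(Q)=1+\delta$. Since $F$ is minimized when all the vectors coincide,
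\[
0<F(Y^0)-F^\star=2\delta\sum_{j=1}^m(1-\cos\psi_j(0))\le4m\delta.
\]
By Lemma~\ref{lem:path}, $\E\norm{\rgrad F(Y^k)}_F^2\ge4m\gamma\delta^2/T-O(\delta^{5/2})$ uniformly in $0\le k\le K$. Since $K=nT/\delta$,
\[
\frac{K\min_{0\le k\le K}\E\norm{\rgrad F(Y^k)}_F^2}{nC_1(Q)(F(Y^0)-F^\star)}\ge\frac{\gamma-O(\sqrt\delta)}{1+\delta}.
\]
This exceeds $c$ for all large $K$. \qed
\end{proof}

\section*{Appendix B\quad Miscellaneous Lemmas}
The following computation is used only for Proposition~\ref{prop:sharp}. It is an instance of the standard ODE method of stochastic approximation.

\begin{lemma}
Let $d=1$ and $r=2$, and fix $n$, $T>0$ and a solution $\psi$ of $\dot\psi=-\sin\psi$. Suppose that four indices $a',a,b,b'$ form a path with $Q_{[a',a]}=Q_{[b,b']}=-1$ and $Q_{[a,b]}=-\delta$, and have no other couplings. Start $Y_{a'},Y_a$ at angle $0$ and $Y_b,Y_{b'}$ at angle $\psi(0)$. Under uniform sampling, as $\delta\downarrow0$,
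\[
\E\sum_{i\in\{a',a,b,b'\}}\norm{\rgrad_iF(Y^k)}_F^2=8\delta^2\sin^2\psi(k\delta/n)+O(\delta^{5/2}),
\]
uniformly in $0\le k\le nT/\delta$.
\label{lem:path}
\end{lemma}

\begin{proof}
Implied constants depend only on $n$ and $T$. Let $\alpha',\alpha,\beta,\beta'\in\mathbb{R}$ be the angles of the four vectors, and put
\[
u=\alpha-\alpha',\qquad v=\beta'-\beta,\qquad\phi=\tfrac12(\beta+\beta'-\alpha-\alpha').
\]
Selecting $a'$ sets $\alpha'\leftarrow\alpha$. Selecting $a$ sets $\alpha\leftarrow\alpha'+\arg(1+\delta e^{\mathrm{i}(\beta-\alpha')})$, with the principal argument. The rules for $b'$ and $b$ are symmetric. Thus $u,v=O(\delta)$ at all times. It follows that selecting $a'$ sets $u$ to $0$ and changes $\phi$ by $-u/2$, while selecting $a$ sets $u$ to $\delta\sin\phi+O(\delta^2)$ and changes $\phi$ by $(u-\delta\sin\phi)/2+O(\delta^2)$. The same holds for $b'$, $b$ and $v$.

Each selection has probability $1/n$, so $u$ and $v$ cancel in the conditional mean. With $h=\delta/n$, we get
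\[
\phi^{k+1}=\phi^k-h\sin\phi^k+\xi^k+O(\delta^2),
\]
where the $\xi^k$ are martingale differences of size $O(\delta)$. The values $\psi(kh)$ obey the same recursion without $\xi^k$, and $\phi^0=\psi(0)$. For $k\le T/h$, orthogonality of the $\xi^l$ gives $\E|\sum_{l<k}\xi^l|=O(\sqrt\delta)$. So $e_k\triangleq\E|\phi^k-\psi(kh)|$ satisfies $e_k\le h\sum_{l<k}e_l+O(\sqrt\delta)$, and induction gives
\begin{equation}
e_k\le(1+h)^k\,O(\sqrt\delta)=O(\sqrt\delta).
\label{eq:ode}
\end{equation}

The squared gradient norms at $a'$ and $a$ add up to
\begin{multline}
4\sin^2u+4\big(\sin u-\delta\sin(\beta-\alpha)\big)^2\\
=4\delta^2\sin^2\phi+8u(u-\delta\sin\phi)+O(\delta^3).
\label{eq:pair}
\end{multline}
At time $k$, let $k-\tau$ be the last earlier iteration that selected $a$, with $\tau=0$ if there is none. Then $\Pr(\tau>l)\le(1-1/n)^l$, so $\E\tau\le n$. Either $u^k=0$, or $\tau\ge1$ and
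\[
u^k=\delta\sin\phi^{k-\tau}+O(\delta^2)=\delta\sin\phi^k+O(\tau\delta^2),
\]
because $\phi$ moves by $O(\delta)$ per iteration. Hence the term $8u(u-\delta\sin\phi)$ has expectation $O(\delta^3)$. By \eqref{eq:ode}, the expectation of \eqref{eq:pair} is $4\delta^2\sin^2\psi(kh)+O(\delta^{5/2})$. The same estimate holds for the pair $b,b'$, and adding the two proves the lemma. \qed
\end{proof}

\end{document}
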